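# A Cube-Root Barrier for Seed-Fixed Particle Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fixing the random seed turns the particle filter likelihood into a deterministic function that can be maximized. Tan's thesis on differentiable plug-and-play filtering considers the consistency of this maximizer as the number of particles $J$ grows. We determine its best worst-case rate, up to a logarithmic factor, over all equal-weight resampling rules that do not look ahead, when the search set has polynomial size. Rejection resampling with shared random numbers has error $O_P(J^{-1/3})$ on any sufficiently fine search set. This holds at fixed horizon for bounded weights that are Lipschitz in mean and a positive likelihood with a quadratic peak. Conversely, on a fixed two-state model with a random final observation, every rule has error at least of order $J^{-1/3}(\log J)^{-2/3}$, even if it is biased or tailored to the model. On a smooth model on the $d$-sphere the lower bound is $J^{-1/3-2/d}(\log J)^{-2/3}$, which excludes the Monte Carlo rate for $d\ge13$. The lower bounds come from a counting inequality that limits how many values the maximizer can take as the final observation varies.

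**Keywords and phrases:** Sequential Monte Carlo, common random numbers, simulated maximum likelihood, cube-root asymptotics.

## 1. Introduction

A particle filter with $J$ particles estimates the likelihood of a partially-observed Markov process (POMP) with error of order $J^{-1/2}$. A simple way to estimate the parameter is to run the filter with the same seed at every parameter value and maximize the result. Tan [22, Section 3] takes this idea as the starting point for differentiating the filter, and [22, Lemma 4] states that the maximizer is consistent. No rate is given. Because resampling makes the objective discontinuous, Tan goes on to replace it by a weighted, off-policy likelihood.

**The question:** Is the replacement necessary? The distribution of a resampling step at each parameter value says little about the seed-fixed surface. That surface also depends on how the seed is converted into ancestors, and here there is great freedom. One can sort the particles, match them across parameter values by optimal transport, or accept some bias. We ask how accurate the seed-fixed maximizer can be under the best such choice.

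**Why a variance bound is not enough:** Showing that the surface has noisy increments does not locate its maximum. A rule can offer many different ancestries inside every short parameter interval, and the best of these may fluctuate much less than any one of them. A lower bound for all rules has to control this selection effect.

**The answer:** For rules that do not look ahead and search sets of polynomial size, the best worst-case exponent is $1/3$. Accuracy $\epsilon$ then takes about $\epsilon^{-3}$ particles. On the example that proves this, the off-policy likelihood needs only order $\epsilon^{-2}$.

### 1.1. Previous Literature

Kantas et al. [12] explain why common random numbers do not make the particle likelihood continuous. Kitagawa [14] reports substantial fluctuations with a common seed and a million particles. Olsson and Rydén [20] maximize particle likelihoods computed on a grid, and give conditions for consistency and asymptotic normality as the data length grows.

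Several constructions reduce the roughness. Malik and Pitt [17] sort and interpolate scalar continuous states. Tan [22, Section 8.1] doubts that this extends well to discrete states or higher dimensions, which are the two settings of our lower bounds. Lee [16] uses trees, and Deligiannidis et al. [7] use Hilbert sorting. Jacob et al. [10] and Jasra et al. [11] couple pairs of filters. Other methods leave equal-weight resampling altogether, by moving the particles [6] or by carrying parameter-dependent weights [21, 22, 23]. These works study particular constructions. We know of no earlier lower bound on the error of the maximizer that covers all resampling rules.

Our upper bound is built from known ingredients. Rejection resampling is studied by Murray et al. [19], and sharing its proposals between distributions is the correlated sampling of Kleinberg and Tardos [15] and Holenstein [9]. Kim and Pollard [13] showed how square-root increments and a quadratic peak produce cube-root rates. The same mechanism gives the Grenander estimator order $n^{1/3}$ jumps [8].

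Our counting inequality is related to isolation bounds in randomly perturbed optimization [2] and to anti-concentration for differences of Gaussian maxima [3]. The bounds in [3] deteriorate as correlations approach one, which is the regime we need. We use the standard device of integrating a smoothed maximum by parts [1, 5], and exponential weights on a finite metric space as in [18]. The new step is to combine them into a monotone vector field of small norm.

### 1.2. Our Contributions

In this paper, we (1) prove the rate $J^{-1/3}$ for one implementation of multinomial resampling, at fixed horizon and under Assumptions 1 and 2 (Theorem 3), (2) bound the number of ancestries that can win as the final observation varies (Proposition 5), (3) deduce a lower bound for every rule that does not look ahead, in models whose final step is parameter-free and nondegenerate (Theorem 6), and (4) give examples in which the two bounds match, up to a logarithm for two states and up to a further factor $J^{2/d}$ on the $d$-sphere (Corollaries 7 and 8).

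## 2. Background

### 2.1. Partially-Observed Markov Processes

Let $\Theta\subset\mathbb R^p$ be compact. The latent process starts at a fixed $X_0$ and is simulated by
$$X_t=F_t(X_{t-1},W_t,\theta),\qquad t=1,\dots,T,$$
where the noise variables $W_t$ are independent and their laws do not depend on $\theta$. The data are $y^*_{1:T}$, and the measurement densities $p(y_t^*|x,\theta)$ are assumed bounded in $(x,\theta)$.

Since $X_t$ is a function of the noise history and the parameter, we may write $g_t(W_{1:t},\theta)=p(y_t^*|X_t,\theta)$. The likelihood is
$$\mathcal L(\theta)=\mathbb E\prod_{t=1}^Tg_t(W_{1:t},\theta),$$
and $\theta^*$ denotes its maximizer.

### 2.2. The Seed-Fixed Particle Filter

The seed consists of a copy $W_{t,j}$ of $W_t$ for each time $t$ and slot $j=1,\dots,J$, and a random element $U_t$ for each resampling step. All of these are independent, and they are reused at every $\theta$.

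**Definition 1** (Resampling Rule)**.** A resampling rule is a family of measurable maps that compute ancestors $k_{t,1}(\theta),\dots,k_{t,J}(\theta)\in\{1,\dots,J\}$ from $\theta$, $y^*_{1:t}$, $W_{1:t,1:J}$ and $U_{1:t}$.

A rule does not look ahead to later noise or later observations. It may depend on the model, inspect the particles at all parameter values at once, and assign ancestors to slots in any order. It need not be unbiased or cheap.

**Algorithm 1: Seed-Fixed Particle Filter**

> **Input:** Parameter $\theta$, seed, resampling rule. Set $x^F_{0,j}=X_0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Set $x^P_{t,j}=F_t(x^F_{t-1,j},W_{t,j},\theta)$ for each $j$.
> 2. Set $\hat{\mathcal L}_t(\theta)=J^{-1}\sum_jp(y_t^*|x^P_{t,j},\theta)$.
> 3. If $t<T$, set $x^F_{t,j}=x^P_{t,k_{t,j}(\theta)}$ for each $j$.
>
> **Return** $\hat{\mathcal L}(\theta)=\prod_t\hat{\mathcal L}_t(\theta)$.

The output is the quantity written $\mathcal L(\theta,\omega,J)$ in [22]. We also write $P_t(\theta)=\prod_{s<t}\hat{\mathcal L}_s(\theta)$.

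**Definition 2** (Seed-Fixed Maximizer)**.** Let $\mathcal S\subseteq\Theta$ be a nonempty, nonrandom search set. Consider the limits of convergent sequences in $\mathcal S$ along which $\hat{\mathcal L}$ tends to $\sup_{\mathcal S}\hat{\mathcal L}$. We let $\hat\theta$ be the lexicographically smallest such limit.

These limits form a nonempty compact set, so $\hat\theta$ exists. For finite $\mathcal S$ it is an ordinary maximizer. For infinite $\mathcal S$, probabilities involving $\hat\theta$ may be read as outer probabilities.

### 2.3. A Concentration Inequality

We use Bernstein's inequality in the following form [4, Theorem 2.10]. Suppose $Z_1,\dots,Z_J$ are independent, $|Z_j|\le\beta$, and $J^{-1}\sum_j\mathbb EZ_j^2\le v$. For $z>0$, their average satisfies
$$|\bar Z-\mathbb E\bar Z|\le\sqrt{2vz/J}+\beta z/J\tag{1}$$
with probability at least $1-2e^{-z}$.

## 3. A Resampling Rule with Cube-Root Error

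### 3.1. Shared Rejection Resampling

Dividing the measurement densities by known constant upper bounds does not change any maximizer. In this section we therefore take $0\le g_t\le1$.

**Definition 3** (Shared Rejection Resampling)**.** For each slot $j$, the seed $U_t$ holds an infinite list of independent proposals $(i,u)$, uniform on $\{1,\dots,J\}\times(0,1)$. The lists of different slots are independent. The ancestor $k_{t,j}(\theta)$ is the index $i$ in the first proposal with $u<p(y_t^*|x^P_{t,i},\theta)$. If all weights vanish, set $k_{t,j}(\theta)=j$.

At each fixed $\theta$ this is exactly multinomial resampling, so the distribution of the filter is unchanged. The rule is plug-and-play and never looks at the particle locations. Given the particles, it examines $J/\hat{\mathcal L}_t(\theta)$ proposals on average.

**Assumption 1** (Weights Lipschitz in Mean)**.** There is a constant $K$ with the following property. For every $t$, $\theta_0\in\Theta$ and $r>0$, there is a measurable $o_t$ with values in $[0,1]$ such that
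$$\sup_{\theta\in\Theta,\ |\theta-\theta_0|\le r}|g_t(w_{1:t},\theta)-g_t(w_{1:t},\theta_0)|\le o_t(w_{1:t}),\qquad \mathbb E\,o_t(W_{1:t})\le Kr.$$

This holds if $g_t$ is Lipschitz in $\theta$ with an integrable Lipschitz constant. It also allows discontinuous simulators, such as a finite-state chain with Lipschitz transition and measurement probabilities that is simulated by inversion.

**Assumption 2** (Quadratic Peak)**.** We have $\inf_\Theta\mathcal L>0$, and there are $\gamma,\Gamma>0$ such that
$$\gamma|\theta-\theta^*|^2\le\mathcal L(\theta^*)-\mathcal L(\theta)\le\Gamma|\theta-\theta^*|^2\qquad(\theta\in\Theta).$$

For the rest of this section we use shared rejection resampling and both assumptions. Constants $C$ depend only on $T,p,K,\gamma,\Gamma$ and $\inf\mathcal L$. Write $\mathcal E=\hat{\mathcal L}-\mathcal L$.

### 3.2. Bounding the Increments

**Lemma 1** (Increments of the Monte Carlo Error)**.** *Let $B=\{\theta\in\Theta:|\theta-\theta_0|\le r\}$, where $\theta_0\in\Theta$. Fix $\theta_1\in B$ and $z\ge1$. With probability at least $1-Ce^{-z}$,*
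$$\sup_{\theta\in B}|\mathcal E(\theta)-\mathcal E(\theta_0)|\le C(r+z/J)\tag{2}$$
*and*
$$|\mathcal E(\theta_1)-\mathcal E(\theta_0)|\le C\big(\sqrt{rz/J}+z/J\big).\tag{3}$$

*Proof.* Put $a=\frac12\inf\mathcal L$. Since $|\mathcal E|\le1$, we may assume $3T\sqrt{z/J}\le a$; otherwise both bounds hold for a large enough $C$.

Let $\mathcal F_t$ be generated by $W_{1:t,1:J}$ and $U_{1:t-1}$, with $\mathcal F_0$ trivial. Let $\xi_{t,j}(\theta)$ be the noise history along the ancestral line of $x^P_{t,j}$. Define
$$H_t(w_{1:t},\theta)=\mathbb E\Big[\prod_{s=t}^Tg_s(W_{1:s},\theta)\,\Big|\,W_{1:t}=w_{1:t}\Big],\qquad \bar H_t(\theta)=\frac1J\sum_jH_t(\xi_{t,j}(\theta),\theta).$$
Multinomial resampling gives $P_t\,\mathbb E[\bar H_t|\mathcal F_{t-1}]=P_{t-1}\bar H_{t-1}$ for $t\ge2$. Also $P_T\bar H_T=\hat{\mathcal L}$ and $\mathbb E\bar H_1=\mathcal L$. Telescoping yields
$$\mathcal E(\theta)=\sum_{t=1}^TP_t(\theta)M_t(\theta),\qquad M_t=\bar H_t-\mathbb E[\bar H_t|\mathcal F_{t-1}].\tag{4}$$

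We next flag the particles whose ancestry might change within $B$. Write $\xi_{t,j}=\xi_{t,j}(\theta_0)$. No particle is flagged at time 1. At step $t$, call a proposal $(i,u)$ *doubtful* if particle $(t,i)$ is flagged or
$$|u-g_t(\xi_{t,i},\theta_0)|\le o_t(\xi_{t,i}).$$
Flag particle $(t+1,j)$ unless slot $j$ accepts a proposal at $\theta_0$ and no proposal up to and including that one is doubtful. By induction, a proposal that is not doubtful receives the same decision throughout $B$, and an unflagged particle has the same noise history throughout $B$.

Set
$$O_t(w_{1:t})=\sum_{s=t}^T\mathbb E[o_s(W_{1:s})|W_{1:t}=w_{1:t}],\qquad b_{t,j}=\mathbf 1\{(t,j)\text{ is flagged}\}+O_t(\xi_{t,j}).$$
Then $0\le b_{t,j}\le T+1$. For every $\theta\in B$, both $g_t(\xi_{t,j}(\theta),\theta)$ and $H_t(\xi_{t,j}(\theta),\theta)$ differ from their values at $\theta_0$ by at most $\min(1,b_{t,j})$. Let $\bar b_t=J^{-1}\sum_jb_{t,j}$ and $m_t=\mathbb E[\bar b_t|\mathcal F_{t-1}]$.

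Given $\mathcal F_t$, a proposal is doubtful with probability at most $2\bar b_t$. The $n$-th proposal of a slot is examined at $\theta_0$ with probability $(1-\hat{\mathcal L}_t(\theta_0))^{n-1}$, independently of its own value. When $\hat{\mathcal L}_t(\theta_0)>0$, a new particle is therefore flagged with probability at most $2\bar b_t/\hat{\mathcal L}_t(\theta_0)$. Each ancestor is selected with probability at most $1/(J\hat{\mathcal L}_t(\theta_0))$, and $\mathbb E[O_{t+1}|W_{1:t}]\le O_t$. Hence
$$m_1\le TKr,\qquad m_{t+1}\le3\bar b_t/\hat{\mathcal L}_t(\theta_0).\tag{5}$$

The slots at time $t$ are independent given $\mathcal F_{t-1}$. Applying (1) conditionally, we find that with probability at least $1-6Te^{-z}$, for all $t$,
$$|M_t(\theta_0)|\le3\sqrt{z/J},\qquad \bar b_t\le2m_t+2(T+1)z/J,$$
$$|M_t(\theta_1)-M_t(\theta_0)|\le\sqrt{2m_tz/J}+z/J.$$
On this event, (4) gives $\hat{\mathcal L}(\theta_0)\ge a$. Every factor is at most 1, so $\hat{\mathcal L}_t(\theta_0)\ge a$ for all $t$. Induction with (5) now gives $m_t+\bar b_t\le C(r+z/J)$.

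Throughout $B$ we have $|\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\theta_0)|\le\sum_t\bar b_t$ and $|\mathcal L(\theta)-\mathcal L(\theta_0)|\le TKr$. This proves (2). Similarly,
$$|P_t(\theta_1)-P_t(\theta_0)|\le\min\Big(1,\sum_s\bar b_s\Big)\le C\sqrt{r+z/J}.$$
Each term of (4) thus changes by at most $C\sqrt{(r+z/J)z/J}+z/J$ between $\theta_0$ and $\theta_1$. This proves (3). □

**Lemma 2** (Oscillation Near the Peak)**.** *For $z\ge1$, with probability at least $1-Ce^{-z}$,*
$$\sup_{\theta\in\Theta,\ |\theta-\theta^*|\le zJ^{-1/3}}|\mathcal E(\theta)-\mathcal E(\theta^*)|\le CzJ^{-2/3}.$$

*Proof.* Let $r_n=2^{-n}zJ^{-1/3}$, and let $n_0$ be the least nonnegative integer with $2^{n_0}\ge J^{1/3}$. For $0\le n\le n_0$, choose an $r_n$-net of the set in the supremum with at most $(3\cdot2^n)^p$ points, taking $\{\theta^*\}$ at level 0. Link each point of level $n\ge1$ to a nearest point of level $n-1$.

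Put $z_n=z+(p+1)n$. Apply (3) with $z_n$ to each link at level $n$. Apply (2) with $z_{n_0}$ to the ball of radius $r_{n_0}$ around each point of the last net. The failure probabilities sum to at most $Ce^{-z}$. Outside these events, the supremum is at most
$$C\sum_{n=1}^{n_0}\Big(\sqrt{r_{n-1}z_n/J}+z_n/J\Big)+C\big(r_{n_0}+z_{n_0}/J\big)\le CzJ^{-2/3}+\frac{Cz(n_0+1)^2}{J}.$$
Since $(n_0+1)^2\le CJ^{1/3}$, the result follows. □

### 3.3. Convergence Analysis

**Theorem 3** (Cube-Root Upper Bound)**.** *Suppose Assumptions 1 and 2 hold, and $\mathcal S$ contains a point $\theta^\circ$ within $J^{-1/3}$ of $\theta^*$. With shared rejection resampling, for all $J\ge1$ and $z\ge1$,*
$$\mathbb P\big(|\hat\theta-\theta^*|>zJ^{-1/3}\big)\le Ce^{-z}.$$

*Proof.* With probability at least $1-Ce^{-z}$, Lemma 2 holds simultaneously at the levels $2^nz$, $n\ge1$. Work on this event. Suppose $\hat{\mathcal L}(\theta)\ge\hat{\mathcal L}(\theta^\circ)-J^{-2/3}$ and $|\theta-\theta^*|=sJ^{-1/3}$ with $s>z$. One of the levels lies in $[s,2s)$, so
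$$\gamma s^2-\Gamma\le J^{2/3}\big(\mathcal L(\theta^\circ)-\mathcal L(\theta)\big)\le1+J^{2/3}\big(\mathcal E(\theta)-\mathcal E(\theta^\circ)\big)\le1+Cs.$$
This is impossible once $z$ exceeds a constant. Every maximizing sequence then lies eventually within $zJ^{-1/3}$ of $\theta^*$, and so does $\hat\theta$. Smaller $z$ are covered by enlarging $C$. □

## 4. A Finite-Particle Lower Bound for Every Rule

We now fix $y^*_{1:T-1}$ and let the final observation $y$ range over a compact interval $I$ of positive length. The exact maximizer $\theta^*(y)$ moves with $y$. We will show that the seed-fixed maximizer has too few possible values to follow it closely.

### 4.1. The Final Step

Suppose the final transition and measurement density do not depend on $\theta$. Let $X_{T-1}$ take values in a subset $\mathcal X$ of a Euclidean space, and write
$$G(x,w,y)=p(y\,|\,F_T(x,w)).$$
Throughout this section, $\nabla$ and $\operatorname{div}$ act on the noise variable.

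**Assumption 3** (Nondegenerate Final Step)**.** The noise $W_T\in\mathbb R^q$ has a $C^1$ density $f$ with compact support $\mathcal W$, and $\int_{f>0}|\nabla f|^3/f^2<\infty$. There are $\kappa>0$ and an $\mathbb R^q$-valued function $\psi(x,w,y)$ such that $G$ is $C^2$ and $\psi$ is $C^1$ in $(w,y)$ near $\mathcal W\times I$, and the following hold on $\mathcal X\times\mathcal W\times I$.

1. $G\ge\kappa$. The functions $G,\partial_yG,\partial_y^2G,\psi,\operatorname{div}\psi$ are bounded by $1/\kappa$. The functions $G$ and $\partial_yG$ are $1/\kappa$-Lipschitz in $x$.
2. For all $x,x'\in\mathcal X$,
$$\langle\psi(x,w,y),\nabla G(x,w,y)\rangle=1,\qquad\langle\psi(x,w,y),\nabla G(x',w,y)\rangle\le1-\kappa|x-x'|^2.$$

The second condition says that each state has a direction in the noise that favors it over the other states. For finite $\mathcal X$, both conditions hold whenever $G$ is smooth and positive and the vectors $\nabla G(x,w,y)$, $x\in\mathcal X$, are linearly independent on $\mathcal W\times I$. One takes $\psi$ to be the dual basis in their span. Section 5 gives further examples.

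Constants $c,C>0$ in this section depend only on $f$, $\kappa$ and $I$. They do not depend on the horizon or on the earlier steps of the model.

### 4.2. Weighting the Slots

An *array* is an element $x_i=(x_{i1},\dots,x_{iJ})$ of $\mathcal X^J$. Given distinct arrays $x_1,\dots,x_N$, let $m_{il}$ be the number of slots in which $x_i$ and $x_l$ differ. Put $L=\log(1+N)$.

The next lemma gives each array a weight vector of small norm. The weights of any two arrays together cover the slots where they differ.

**Lemma 4** (Slot Weights)**.** *For every $D>0$ there are numbers $\lambda_{ij}\in[0,4]$ such that:*

1. *the sum $\Lambda=\sum_j\lambda_{ij}$ is the same for all $i$;*
2. *$\sum_j\lambda_{ij}^2\le64DL$ for all $i$;*
3. *if $x_{ij}\ne x_{lj}$, then $\lambda_{ij}+\lambda_{lj}\ge\frac1{15}\min(1,D/m_{il})$.*

*Proof.* Define
$$p_i(r)=\frac{e^{-m_{ir}/D}}{A_i},\qquad A_i=\sum_{r=1}^Ne^{-m_{ir}/D}\ge1,\qquad\lambda^D_{ij}=\sum_{r=1}^Np_i(r)\mathbf 1\{x_{rj}\ne x_{ij}\}.$$
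The entropy of $p_i$ equals $\log A_i+D^{-1}\sum_rp_i(r)m_{ir}$, and it is at most $\log N$. Therefore
$$\sum_j(\lambda^D_{ij})^2\le\sum_j\lambda^D_{ij}=\sum_rp_i(r)m_{ir}\le DL.$$
If $m_{il}\le D$, the triangle inequality gives $p_l(r)\ge e^{-2}p_i(r)$ for all $r$. If also $x_{ij}\ne x_{lj}$, every $x_{rj}$ differs from at least one of them, and so $\lambda^D_{ij}+\lambda^D_{lj}\ge e^{-2}$.

Now combine scales by setting $\lambda'_{ij}=\sum_{n\ge0}2^{-n}\lambda_{ij}^{2^nD}$. These numbers are at most 2, and
$$\|\lambda_i'\|_2\le\sum_{n\ge0}2^{-n/2}\sqrt{DL}\le4\sqrt{DL}.$$
The least $n\ge0$ with $2^nD\ge m_{il}$ satisfies $2^{-n}\ge\frac12\min(1,D/m_{il})$. Since $2e^2<15$, property 3 holds for $\lambda'$.

Finally, let $\Lambda=\max_i\sum_j\lambda'_{ij}$, and add $(\Lambda-\sum_j\lambda'_{ij})/J$ to every entry of row $i$. The added entries lie in $[0,2]$. The added row has norm at most $\Lambda/\sqrt J\le4\sqrt{DL}$ by the Cauchy–Schwarz inequality. All three properties follow. □

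### 4.3. Counting the Maximizers

Given arbitrary real numbers $\mu_1,\dots,\mu_N$, define for $w\in\mathcal W^J$ and $y\in I$
$$\ell_i(w,y)=\mu_i+\log\bar G_i(w,y),\qquad\bar G_i(w,y)=\frac1J\sum_{j=1}^JG(x_{ij},w_j,y).$$
Let $R(w)$ be the number of indices $i$ that are the unique maximizer of $\ell_i(w,y)$ for at least one $y\in I$. Let $W$ have independent coordinates $W^{1},\dots,W^{J}$ with density $f$.

**Proposition 5** (Few Arrays Can Win)**.** *Suppose Assumption 3 holds and $0<h\le1$. Suppose that any two entries $x_{ij},x_{lj}$ are equal or at least $h$ apart. Then*
$$\mathbb E\,R(W)\le Ch^{-1}J^{1/3}L^{2/3}.$$
*Moreover, for each $y$ the maximizing index is almost surely unique.*

*Proof.* We separate changes of maximizer according to the change in slope. Large changes are few because the slopes are bounded. Small changes are few because the noise separates nearby arrays.

Write $s_i=\partial_y\ell_i$ and $\Delta_{il}=\sum_j|x_{ij}-x_{lj}|$. Assumption 3 gives
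$$|s_i|+|\partial_ys_i|\le C,\qquad|s_i-s_l|\le C\Delta_{il}/J.\tag{6}$$
For $\eta>0$, put $\pi_i=e^{\eta\ell_i}/\sum_le^{\eta\ell_l}$ and $\nu_{il}=\eta\pi_i\pi_l$. Any partial derivative $\partial$ satisfies
$$\partial\pi_i=\sum_l\nu_{il}(\partial\ell_i-\partial\ell_l).\tag{7}$$
If $R(w)\ge2$, each index counted by $R(w)$ has $\pi_i\to1$ at one value of $y$ and $\pi_i\to0$ at another, as $\eta\to\infty$. Summing the total variations of the $\pi_i$ and using (7), we get
$$R(w)\le1+\liminf_{\eta\to\infty}\int_I\sum_{i,l}\nu_{il}|s_i-s_l|\,dy.\tag{8}$$

**Large changes.** By (7) and symmetry, $\sum_{i,l}\nu_{il}(s_i-s_l)^2=2\sum_is_i\partial_y\pi_i$. Integrate by parts in $y$, and use (6) and $\sum_i\pi_i=1$. This gives
$$\int_I\sum_{i,l}\nu_{il}(s_i-s_l)^2\,dy\le C.\tag{9}$$

**A monotone vector field.** Fix $D>0$ and take the weights of Lemma 4. Let $u_i(w,y)\in(\mathbb R^q)^J$ have $j$-th block $\lambda_{ij}\psi(x_{ij},w_j,y)$. Because all rows of $\lambda$ have the same sum, Assumption 3 gives
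$$\langle u_l,\nabla\ell_l\rangle=\frac{\Lambda}{J\bar G_l},\qquad\langle u_i,\nabla\ell_l\rangle\le\frac{\Lambda-\kappa\sum_j\lambda_{ij}|x_{ij}-x_{lj}|^2}{J\bar G_l}.$$
Subtract these, and add the corresponding inequality with $i$ and $l$ exchanged. Since $\bar G_i,\bar G_l\le1/\kappa$,
$$Q_{il}:=\langle u_i-u_l,\nabla\ell_i-\nabla\ell_l\rangle\ge\frac{\kappa^2}J\sum_j(\lambda_{ij}+\lambda_{lj})|x_{ij}-x_{lj}|^2.$$
The separation hypothesis gives $\sum_j|x_{ij}-x_{lj}|^2\ge h\Delta_{il}$ and $\Delta_{il}\ge hm_{il}$. Property 3 of Lemma 4 then yields
$$Q_{il}\ge\frac{ch}J\min(\Delta_{il},hD).\tag{10}$$
In particular, $\nabla\ell_i\ne\nabla\ell_l$ on $\mathcal W^J$ when $i\ne l$. For fixed $y$, the set where $\ell_i=\ell_l$ is therefore Lebesgue null. This proves the uniqueness claim.

**Small changes.** Fix $y$. Define
$$S_j=-\frac{\nabla f(W^j)}{f(W^j)},\qquad\zeta_{ij}=\langle\psi(x_{ij},W^j,y),S_j\rangle-\operatorname{div}\psi(x_{ij},W^j,y).$$
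Integration by parts in $w$ has no boundary terms, because $f$ is $C^1$ with compact support. It gives $\mathbb E\zeta_{ij}=0$ and, together with (7),
$$\frac12\mathbb E\sum_{i,l}\nu_{il}Q_{il}=\mathbb E\sum_i\langle u_i,\nabla\pi_i\rangle=\mathbb E\sum_i\pi_i\sum_j\lambda_{ij}\zeta_{ij}\le\mathbb E\max_i\sum_j\lambda_{ij}\zeta_{ij}.\tag{11}$$

We have $|\zeta_{ij}|\le V_j:=(1+|S_j|)/\kappa$, and $\mathbb EV_j^3\le C$. Let $\zeta'_{ij}=\zeta_{ij}\mathbf 1\{V_j\le\sqrt D\}$. Replacing $\zeta$ by $\zeta'$ changes each sum on the right of (11) by at most
$$Z=4\sum_jV_j\mathbf 1\{V_j>\sqrt D\},\qquad\text{where}\quad\mathbb EZ\le CJ/D.$$
In particular, $\sum_j\lambda_{ij}\mathbb E\zeta'_{ij}\le\mathbb EZ$. Take $\alpha=1/(4\sqrt D)$, so that $|\alpha\lambda_{ij}\zeta'_{ij}|\le1$. By independence, the bound $e^v\le1+v+v^2$ for $|v|\le1$, and property 2 of Lemma 4,
$$\mathbb E\exp\Big(\alpha\sum_j\lambda_{ij}\zeta'_{ij}\Big)\le\exp\big(\alpha\,\mathbb EZ+4L\,\mathbb EV_1^2\big).$$
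Sum over $i$ and apply Jensen's inequality. The right side of (11) is then at most $2\mathbb EZ+CL/\alpha$, so
$$\mathbb E\sum_{i,l}\nu_{il}Q_{il}\le C\big(\sqrt D\,L+J/D\big).\tag{12}$$

**Combining the bounds.** Let $\tau=hD/J$. By (6) and (10),
$$|s_i-s_l|\le\min(|s_i-s_l|,\tau)+\frac{(s_i-s_l)^2}\tau\le\frac ChQ_{il}+\frac J{hD}(s_i-s_l)^2.$$
Insert this into (8). The bounds (9) and (12) are uniform in $\eta$, so Fatou's lemma gives
$$\mathbb E\,R(W)\le1+\frac Ch\Big(\sqrt D\,L+\frac JD\Big).$$
Choose $D=(J/L)^{2/3}$. The additive 1 is absorbed because $h\le1$ and $L\ge\log2$. □

### 4.4. Error of the Seed-Fixed Maximizer

For any rule and search set, let $N$ be the number of distinct arrays $(x^F_{T-1,j}(\theta))_{j\le J}$ produced as $\theta$ ranges over $\mathcal S$. Always $N\le|\mathcal S|$. Let $A_h$ be the event that any two entries of these arrays are equal or at least $h$ apart.

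**Theorem 6** (Lower Bound for Every Rule)**.** *Suppose the final step does not depend on $\theta$ and satisfies Assumption 3. Suppose also that $|\theta^*(y)-\theta^*(y')|\ge\kappa|y-y'|$ on $I$. Let the final observation $Y$ be uniform on $I$ and independent of the seed. For every resampling rule and search set with $\mathbb EN<\infty$, and all $\delta>0$ and $0<h\le1$,*
$$\mathbb P\big(|\hat\theta-\theta^*(Y)|\le\delta\big)\le C\,\frac\delta h\,J^{1/3}\big(\log(1+\mathbb EN)\big)^{2/3}+\mathbb P(A_h^c).\tag{13}$$
*In particular, if $\mathcal X$ and $\mathcal S$ are finite, there is a constant $C'$, depending only on the model and $I$, such that for every rule, every $J$ and every $\epsilon>0$,*
$$\mathbb P\Big(|\hat\theta-\theta^*(Y)|\le\epsilon\,J^{-1/3}\big(\log(1+|\mathcal S|)\big)^{-2/3}\Big)\le C'\epsilon.\tag{14}$$

*Proof.* Condition on the whole seed except $W=(W_{T,j})_j$. By Definition 1, this fixes the arrays, the function $P_T$ and the event $A_h$. It does not change the law of $(W,Y)$. Suppose $A_h$ occurs.

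For each array $x_i$, let $\mu_i$ be the supremum of $\log P_T(\theta)$ over the $\theta\in\mathcal S$ that produce it. Discard arrays with $\mu_i=-\infty$. If none remain, then $\hat{\mathcal L}$ vanishes on $\mathcal S$ and $\hat\theta$ does not depend on $y$; the argument below then applies with $R=1$. Otherwise,
$$\sup_{\theta\in\mathcal S}\log\hat{\mathcal L}(\theta)=\max_i\ell_i(W,y).$$

Suppose $i$ is the unique maximizing index. A sequence in $\mathcal S$ is then maximizing exactly when it eventually produces $x_i$ and has $\log P_T\to\mu_i$. This description does not involve $y$, so $\hat\theta$ is determined by $i$. By the uniqueness claim in Proposition 5, for almost every $W$ the estimate takes at most $R(W)$ values as $y$ ranges over $I$ outside a null set.

Each of these values is within $\delta$ of $\theta^*(y)$ only for $y$ in a set of diameter at most $2\delta/\kappa$. The conditional probability of the event in (13) is therefore at most
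$$C\delta\,\mathbb E\,R(W)\le C\delta h^{-1}J^{1/3}(\log(1+N))^{2/3}.$$
The function $n\mapsto(\log(1+n))^{2/3}$ is concave, so Jensen's inequality gives (13). When $\mathcal X$ is finite, $A_h$ always holds for some fixed $h>0$. This gives (14). □

## 5. Examples

Fix an integer $d\ge0$. Let $\mathbb S^d$ be the unit sphere in $\mathbb R^{d+1}$, so that $\mathbb S^0=\{-1,1\}$, and let $e_1$ be the first coordinate vector. Take $T=2$ and $\Theta=[-1,1]$. The model is:

1. $X_1$ is uniform on $\mathbb S^d$.
2. The first observation is binary, with $p(y_1^*|x,\theta)=(4-\theta^2+\theta\langle x,e_1\rangle)/8$.
3. $X_2=\langle X_1,W_2\rangle$, where $W_2$ has density $f(w)\propto(1-16|w-e_1/4|^2)_+^3$.
4. The second observation has density $p(y|x_2)=(1+yx_2)/2$ on $[-1,1]$.

The model does not depend on $J$ or on the rule. Its simulator does not involve $\theta$, and its weights are polynomials in $\theta$. Every discontinuity of $\hat{\mathcal L}$ is thus caused by resampling. Appending uninformative observations gives the same example at any longer horizon.

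Since $\mathbb EW_2=e_1/4$ and $\mathbb E\langle X_1,e_1\rangle^2=1/(d+1)$,
$$\mathcal L(\theta)=\frac1{16}\Big(4-\theta^2+\frac{\theta y}{4(d+1)}\Big),\qquad\theta^*(y)=\frac y{8(d+1)}.$$
Take $I=[1/2,1]$. All weights lie in $[1/4,3/4]$, and Assumptions 1 and 2 hold uniformly in $y\in I$.

For Assumption 3, note that $f$ is $C^1$ and $|\nabla f|^3/f^2$ is bounded where $f>0$. We have $G(x,w,y)=(1+y\langle x,w\rangle)/2$. The choice $\psi(x,w,y)=2x/y$ gives
$$\langle\psi(x,w,y),\nabla G(x',w,y)\rangle=\langle x,x'\rangle=1-\tfrac12|x-x'|^2.$$
The hypotheses of Theorem 6 therefore hold for a small enough $\kappa$ depending on $d$. Below, $Y$ is uniform on $I$.

### 5.1. A Two-State Model

**Corollary 7** (The Optimal Exponent Is $1/3$)**.** *Let $d=0$, $J\ge2$ and $A>0$. Suppose $\mathcal S$ has at most $J^A$ points and comes within $J^{-1/3}$ of every point of $\Theta$. Then*
$$c_A\,J^{-1/3}(\log J)^{-2/3}\ \le\ \inf_{\text{rules}}\ \mathbb E|\hat\theta-\theta^*(Y)|\ \le\ CJ^{-1/3},$$
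*where $c_A>0$ depends only on $A$ and $C$ is an absolute constant.*

*Proof.* For the lower bound, take $\epsilon=1/(2C')$ in (14). For the upper bound, integrate the tail bound of Theorem 3 and average over $Y$. □

**Remark:** For the usual rules, the lower bound also applies to maximization over all of $\Theta$. Multinomial, stratified and systematic resampling by inversion compare $J$ thresholds with $J$ cumulative normalized weights. Suppose the particles are left unsorted or are sorted by location. In this example each comparison is then the sign of a quadratic in $\theta$, so $N\le4J^2+1$ and (13) applies with $\mathcal S=\Theta$.

### 5.2. A Model with Continuous States

When the state space is connected, a rule can replace an ancestor by a nearby particle. The next result limits what this can gain.

**Corollary 8** (High Dimensions)**.** *Let $d\ge1$, $J\ge2$ and $|\mathcal S|\le J^A$. For every rule and $0<\epsilon\le1$,*
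$$\mathbb P\Big(|\hat\theta-\theta^*(Y)|\le\epsilon\,J^{-1/3-2/d}(\log J)^{-2/3}\Big)\le C_{d,A}\sqrt\epsilon.$$
*Hence, for $d\ge13$, no sequence of rules has error $O_P(J^{-1/2})$ on search sets of polynomial size.*

*Proof.* The first-generation particles are independent, uniform on $\mathbb S^d$, and the same for all $\theta$. A union bound over pairs gives $\mathbb P(A_h^c)\le C_dJ^2h^d$. Apply (13) with $h=\sqrt\epsilon\,J^{-2/d}$. The two terms are at most constant multiples of $\sqrt\epsilon$ and $\epsilon^{d/2}$. Finally, $1/3+2/d<1/2$ when $d\ge13$. □

### 5.3. Comparison with the Off-Policy Likelihood

In the same model, resample once at $\theta=0$ by multinomial resampling, obtaining states $\tilde x_1,\dots,\tilde x_J$. Then correct the weights by the ratio of measurement densities, as in [22, 23]. With $G_j=G(\tilde x_j,W_{2,j},y)$, the estimated likelihood is
$$\frac1{8J}\sum_j\big(4-\theta^2+\theta\langle\tilde x_j,e_1\rangle\big)G_j,$$
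and its maximizer is
$$\frac{J^{-1}\sum_j\langle\tilde x_j,e_1\rangle G_j}{2J^{-1}\sum_jG_j}.$$
The weights at $\theta=0$ are equal. The numerator and denominator therefore have means $\theta^*(y)$ and 1, and conditioning on the first generation shows that both have variance $O(1/J)$. The denominator is at least $1/2$, so the root mean squared error is $O(J^{-1/2})$. By Corollaries 7 and 8, no equal-weight rule matches this on a polynomial search set when $d=0$ or $d\ge13$.

## 6. Discussion

We have shown that:

1. Shared rejection resampling gives the seed-fixed maximizer the rate $J^{-1/3}$ under Assumptions 1 and 2, whatever the state space.
2. For finite-state models satisfying the hypotheses of Theorem 6, no rule improves this exponent on search sets of polynomial size.
3. On a smooth model with continuous states, the possible improvement in the exponent on such search sets is at most $2/d$.

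These results give a quantitative reason for the passage from seed-fixing to off-policy weights in [22].

### 6.1. Obstacles and Limitations

The lower bound is an average over the final observation. It yields a bad observation for each rule and each $J$, but does not say that every observation is bad. The proof uses that the rule sees neither this observation nor the final noise, and that each slot keeps its own noise variable as $\theta$ varies.

The bound weakens as the number of arrays grows. For finite states it excludes the rate $J^{-1/2}$ as long as $\log(1+\mathbb EN)=o(J^{1/4})$. It concerns the maximizer of the surface itself, and does not cover estimates obtained by first smoothing that surface.

The upper bound is for a fixed horizon. Our constants can grow at least exponentially with $T$.

### 6.2. Future Work

We have not determined the exact power of the logarithm in Corollary 7. For continuous states, Corollary 8 does not exclude the Monte Carlo rate in dimensions up to 12. The optimal exponent at each fixed $d$, and the first dimension at which it falls below $1/2$, remain to be found.
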